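# Exact minimax rates for high-dimensional count regression with unmodelled response errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust regression methods aim to tolerate anomalous responses without a model for how they arise. We determine the cost of this for sparse Poisson regression, and for negative binomial regression with known size. Each count is misrecorded with probability at most a fixed $\varepsilon\in(0,1/2)$, by an arbitrary unknown mechanism that depends only on the true count. The parameters are bounded and the largest slope is bounded away from zero. For every bounded design, the root-$n$ rate is unattainable, even when there is one important variable and it is known. The lower bound $\delta_n$ is $n^{-1/2+(c+o(1))/\log\log n}$ for Poisson responses and $n^{-\omega/2+o(1)}$ for negative binomial responses, where $c>0$ is explicit and $\omega<1$ is a harmonic measure. For independent uniform covariates, sparsity $s\ge2$ and $s\log(ep/s)\le n/\log^4n$, the minimax rate is $\sqrt{s\log(ep/s)/n}+\delta_n$ up to constants.

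**Keywords** Anomalous responses · Count error · Minimax lower bound · High-dimensional data

## 1 Introduction

Recorded responses often differ from the true ones, and the mechanism responsible is seldom known. Methods based on $\gamma$-divergence leave it unspecified (Fujisawa and Eguchi 2008; Hung et al. 2018). Ren et al. (2021) extended them to high-dimensional generalized linear models, treating mislabeled classes and count errors together. For bounded designs they state selection consistency and the rate $\sqrt{|S|/n}$, where $S$ is the set of important variables. Their proof takes the score to be centred at the true coefficient, as it is for uncontaminated responses. This leaves open whether any method keeps that rate when a fixed fraction of the counts is wrong.

We study errors that are independent of the covariates given the true response. Earlier work on such errors follows two routes. The first describes them with finitely many parameters. For binary responses this is no restriction, and root-$n$ estimation is possible under regularity conditions (Hausman et al. 1998). For counts it requires a specific model, such as binomial under-reporting (Brennan et al. 2021). The second route avoids such a model and estimates the coefficients only up to scale (Stoker 1986; Abrevaya and Hausman 1999). In a different direction, Diakonikolas et al. (2026) found the minimax rate for Gaussian linear regression when the response contamination may depend on the covariates. None of these results says how well the coefficients themselves can be estimated under unspecified count errors.

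We make two contributions. First, we prove a lower bound for every estimator and every bounded design. It shows that the estimation rate of Ren et al. cannot be extended to these errors, whatever the loss, penalty or tuning. Second, for uniform covariates we construct an estimator that attains the bound up to a constant, plus the usual sparse regression error. Variable selection remains possible at the usual signal level.

## 2 Methodology

### 2.1 The model and an estimating function

Given $\boldsymbol x\in\mathbb R^p$, the true count $z$ has mean $\exp(\alpha+\boldsymbol\beta^T\boldsymbol x)$. It is Poisson (case P) or negative binomial with known size $r>0$ (case NB). We observe $n$ independent pairs $(\boldsymbol x_i,y_i)$, where
$$\Pr(y=j\mid z=k,\boldsymbol x)=T(j\mid k)$$
for an unknown transition kernel $T$ on $\{0,1,\dots\}$. Examples are contamination by a fixed distribution and the occasional addition of an independent Poisson count, as in the first count experiment of Ren et al.

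Suppose $|\alpha|\le A$, where $A=0$ is allowed, and put $a=e^A$. Write the probabilities of the count with mean $a\mu$ as $f_k(\mu)=\nu_kq^k/Z(q)$, where
$$\begin{array}{llll}
\text{P:}&q=a\mu,&\nu_k=1/k!,&Z(q)=e^q;\\
\text{NB:}&q=a\mu/(a\mu+r),&\nu_k=\Gamma(k+r)/\{\Gamma(r)k!\},&Z(q)=(1-q)^{-r}.
\end{array}$$

For $b>0$ let $I_b=[e^{-b},e^b]$. In case P let $Q_b(\mu)=(e^{-b}-\mu)(e^b-\mu)$. In case NB put $\ell=r/(2a)$ and let
$$Q_b(\mu)=(e^{-b}-\mu)(e^b-\mu)(e^{-b}+\mu+2\ell)(e^b+\mu+2\ell).$$
With $\Lambda_b=\int_{I_b}|Q_b|^{-1/2}$, define, on $I_b$ and to its left respectively,
$$\varphi_b(\mu)=\frac{\pi}{\Lambda_b}\int_{e^{-b}}^\mu|Q_b|^{-1/2},\qquad 
\Phi_b(\mu)=\exp\Big\{\frac{\pi}{\Lambda_b}\int_\mu^{e^{-b}}Q_b^{-1/2}\Big\}.$$
Set $\rho_b=\Phi_b(0)>1$ and, in case NB, $R_b=\Phi_b(-\ell)>\rho_b$. For $m\ge0$ let
$$D_m(b)=m!\Big(\frac{a\sinh b}{2}\Big)^{-m}\ \ \text{(P)},\qquad D_m(b)=R_b^m(m+1)^{1/2-r}\ \ \text{(NB)}.$$
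The rate is defined by
$$N_b=\min\{m:D_m(b)\ge\sqrt n\},\qquad \delta_n(b)=n^{-1/2}N_b^2\,\rho_b^{N_b}.\tag{1}$$

With $W(\mu)=Z(q)\,dq/d\mu$, our estimating function is an empirical version of
$$L_{m,b}(g)=\int_{I_b}g(\mu)W(\mu)\sin\{(m+1)\varphi_b(\mu)\}\,d\mu.\tag{2}$$

**Remark 1** The motivation is clearest with one covariate and slope $\beta>0$. Whatever $T$ is, $\Pr(y=0\mid x)=H(e^{\beta x})$ with $H$ analytic at zero. In the variable $\mu=e^{bx}$ this curve is $H(\mu^{\beta/b})$, so a slightly wrong $b$ creates a branch point at zero. The branch point contributes order $|b-\beta|m^{-2}\rho_b^{-m}$ to (2). The unknown kernel can contribute order $1/D_m(b)$, and the sampling error is $n^{-1/2}$. Balancing the three gives (1).

### 2.2 Statistical properties

Fix $\varepsilon\in(0,1/2)$, $A\ge0$ and $0<b_0<B$. Constants may depend on these quantities and on $r$. Write $S$ for the support of $\boldsymbol\beta$, and put
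$$\delta_n=\delta_n(b_0),\qquad\zeta_n=\sqrt{s\log(ep/s)/n}.$$

*Condition 1.* $T(k\mid k)\ge1-\varepsilon$ for every $k$.

*Condition 2.* $|\alpha|\le A$, $|S|\le s$, $\|\boldsymbol\beta\|_\infty\ge b_0$ and $\|\boldsymbol\beta\|_2\le B$.

*Condition 3.* $\boldsymbol x$ is uniform on $[-1,1]^p$, $2\le s\le p$, and $\zeta_n\le(\log n)^{-2}$.

Condition 1 places no restriction on the values of the wrong responses. Condition 3 allows $\log p$ to be any power of $n$ below one, and is not needed for Theorem 1. Proofs are in the Appendix.

**Theorem 1** *Consider any fixed or random design with $|x_{i1}|\le1$ for all $i$. There is $c>0$ such that, for all large $n$, every estimator satisfies*
$$\sup\Pr\big(|\hat\beta_1-\beta_1|\ge c\,\delta_n\big)\ge\tfrac13 ,$$
*where the supremum is over Conditions 1 and 2. This remains true when it is known that $S=\{1\}$ and $\alpha=A$.*

**Theorem 2** *Let Conditions 1–3 hold and let $\eta\in(0,1)$. There are $C$ and $n_0$, depending only on $\eta$ and the fixed constants, such that for $n\ge n_0$ the output of Algorithm 1 has the following properties.*

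1. *With probability at least $1-\eta$, $\|\hat{\boldsymbol\beta}-\boldsymbol\beta\|_2\le C(\zeta_n+\delta_n)$.*
2. *If $\min_{j\in S}|\beta_j|\ge3BC\sqrt{\log p/n}$, then $\{j:|\hat v_j|>C\sqrt{\log p/n}\}=S$ with probability at least $1-\eta$.*

Let $\mathcal R_n$ be the infimum of the $t$ for which some estimator has $\Pr(\|\hat{\boldsymbol\beta}-\boldsymbol\beta\|_2>t)\le1/4$ throughout Conditions 1 and 2.

**Corollary 1** *Under Condition 3, $\mathcal R_n\asymp\zeta_n+\delta_n$.*

**Remark 2** The two distributions used for Theorem 1 have the form $(1-\varepsilon/2)f_{\boldsymbol\beta}+(\varepsilon/2)h$ considered in Remark 1 of Ren et al. Taking $\varepsilon$ small makes the bias term of that remark as small as desired. It changes only the constant in Theorem 1.

### 2.3 Computation

The procedure uses $s$ and the fixed constants. Let $\boldsymbol Y=(1\{y=0\},\dots,1\{y=K\})$, with the constant $K$ chosen in Lemma 4.

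Let $\mathcal C_+$ and $\mathcal C_-$ be the sets of curves
$$t\mapsto\sum_k\tau_k\,Ef_k(Ue^{bt}),\qquad t\in[-1,1],\tag{3}$$
with $b\in[b_0/2,B]$ and $-b\in[b_0/2,B]$ respectively. Here $\tau_0\in[1-\varepsilon,1]$, $\tau_k\in[0,\varepsilon]$ for $k\ge1$, and $U$ is any random variable with $|\log U|\le2A+2B+3$. These sets do not depend on $n$ or $p$.

**Algorithm 1.** Split the sample into four equal parts, one for each step. Write $\hat E$ for the average over the current part.

1. *Pivot.* Let $j_0$ maximize $\|\hat E\boldsymbol Yx_j\|_2$.
2. *Direction.* Set $\hat v_{j_0}=1$. For $j\ne j_0$ set
$$\boldsymbol\xi_j=\hat E\boldsymbol Yx_j(1-x_{j_0}^2),\qquad\boldsymbol\xi_j'=\hat E\boldsymbol Yx_{j_0}(1-x_j^2),\qquad\hat v_j=\boldsymbol\xi_j^T\boldsymbol\xi_j'/\|\boldsymbol\xi'_j\|_2^2.$$
Keep the $s$ entries of $\hat{\boldsymbol v}$ largest in modulus to obtain $\tilde{\boldsymbol v}$. Let $J$ index the largest, and put $\boldsymbol u=\tilde{\boldsymbol v}/\tilde v_J$. For $\sigma=\pm1$ define the event
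$$\mathcal E_\sigma=\Big\{-2\|\boldsymbol u\|_2\le\sigma\sum_{j\ne J}u_jx_j\le0\Big\}.$$
3. *Sign.* Among the observations in $\mathcal E_1$, average $1\{y=0\}$ within $\lceil n^{1/3}\rceil$ equal bins of $x_J$. Put $\sigma=1$ if the resulting curve is closer in $L^2$ to $\mathcal C_+$ than to $\mathcal C_-$, and $\sigma=-1$ otherwise.
4. *Scale.* For $b\in\delta_n\mathbb Z\cap[b_0/2,B]$, write $\mu=e^{b\sigma x_J}$ and compute
$$\hat V(b)=\hat E\big[1_{\mathcal E_\sigma}1\{y=0\}\,b\mu W(\mu)\sin\{(N_b+1)\varphi_b(\mu)\}\big].$$
Let $\hat b$ be the largest grid point with $\hat V(b)<0$. Return $\hat{\boldsymbol\beta}=\sigma\hat b\,\boldsymbol u$.

If a step is undefined, return zero.

## 3 The rate in the two cases

### 3.1 Case 1: Poisson regression

Here $\Phi_b$ solves $\mu=\cosh b-\frac12(\Phi+\Phi^{-1})\sinh b$, so $\rho_b=\coth(b/2)$. Stirling's formula gives $N_b\sim\log n/(2\log\log n)$. Hence
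$$\delta_n=n^{-1/2}\exp\Big\{\Big(\tfrac12\log\coth\tfrac{b_0}2+o(1)\Big)\frac{\log n}{\log\log n}\Big\}.$$
The loss relative to $n^{-1/2}$ exceeds every power of $\log n$, but is smaller than every positive power of $n$. Under Condition 3 it is absorbed by $\zeta_n$ once $s\log(ep/s)$ grows like a power of $n$.

### 3.2 Case 2: Negative binomial regression

Put
$$\omega_b=1-\frac{\log\rho_b}{\log R_b}=\int_{-\ell}^0Q_b^{-1/2}\Big/\int_{-\ell}^{e^{-b}}Q_b^{-1/2}\in(0,1).$$
This is the harmonic measure of $I_b$, seen from zero, in the half-plane $\operatorname{Re}\mu>-\ell$ slit along $I_b$. Since $N_b\asymp\log n$ and $D_{N_b}(b)\asymp\sqrt n$,
$$\delta_n(b)\asymp n^{-\omega_b/2}(\log n)^{2+(1-\omega_b)(r-1/2)}.\tag{4}$$
Thus overdispersion makes the loss polynomial. For $r=1$, $A=0$ and $b_0=1$, the exponent $\omega_{b_0}/2$ is about $0.19$. It tends to zero as $r\to0$.

## 4 Discussion

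Unspecified errors in a binary response add two nuisance parameters. In a count response they add infinitely many, and the attainable rate then depends on the response family. In the setting of Theorem 2, the whole additional cost falls on the common scale of the coefficients.

Theorem 1 is a minimax statement, and one of its two kernels changes with $n$. The upper bound uses the known uniform design, and we make no claim about its finite-sample performance. We leave open matching upper bounds for unknown correlated designs, and the rate when $\varepsilon$ decreases with $n$.

## Appendix

Reading singularities from Chebyshev coefficients by contour integration is classical (Elliott 1964). Complex-analytic lower bounds for statistical problems with constrained power series coefficients appear in Polyanskiy et al. (2017). The direction step adapts the integration by parts of Stoker (1986).

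### Appendix A. Auxiliary lemmas

All constants are uniform in $b\in[b_0/2,B]$, and we usually drop the subscript $b$. Write $q(I)=[q_-,q_+]$.

In case P, $\Phi$ maps $\mathbb C\setminus I$ conformally onto the exterior of the unit disc. In case NB, by the Schwarz–Christoffel formula and reflection, $\Phi$ maps the sphere slit along $I$ and $-2\ell-I$ conformally onto the annulus $1<|\Phi|<R^2$. The line $\operatorname{Re}\mu=-\ell$, which is the circle $|q|=1$, goes to $|\Phi|=R$. The second slit is $q\in[1/q_+,1/q_-]$.

In both cases the boundary values of $\Phi$ on $I$ are $e^{-i\varphi}$ from above and $e^{i\varphi}$ from below. Thus $(\Phi^m+\Phi^{-m})/2$ is analytic across $I$ and equals $\cos m\varphi$ there. Also, for $g$ analytic near $I$ and a counterclockwise contour around $I$,
$$\frac1{2\pi i}\oint g\,\Phi^{-j}d\mu=-\frac1\pi\int_Ig\sin(j\varphi)\,d\mu,\qquad
\frac1{2\pi i}\oint g\,\Phi^{-j}\frac{\Phi'}{\Phi}d\mu=\frac1\pi\int_0^\pi g\cos(j\varphi)\,d\varphi.\tag{5}$$

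The first lemma shows that $1/D_m$ is the exact size of what a kernel can produce at frequency $m$. Let $\chi=1/Z(q)$ in case P and $\chi=(1-q^2)/Z(q)$ in case NB.

**Lemma 1**

(a) *For fixed $M$ and all large $m$, $\sum_ke^{Mk/m}|L_m(f_k)|\le C_M/D_m$.*

(b) *For every $m\ge0$ there are real $d_{mk}$ with $\sup_k|d_{mk}|\le CD_m$ and $\chi\cos m\varphi=\sum_kd_{mk}f_k$ on $I$.*

*Proof* Note that
$$L_m(f_k)=\nu_k\int_{q_-}^{q_+}q^k\sin\{(m+1)\varphi\}\,dq.$$

*Case P.* Put $w=a\sinh(b)/2$, so that $q=a\cosh b-2w\cos\varphi$. The integral vanishes for $k<m$. For $k\ge m$, interpolation at $m$ Chebyshev nodes approximates $q^k$ by a polynomial of degree below $m$, with error at most $2w^m\binom kmq_+^{k-m}$. Hence
$$|L_m(f_k)|\le CD_m^{-1}q_+^{k-m}/(k-m)!,$$
and summing gives (a).

The function $\cos m\varphi$ is a polynomial in $q$ of degree $m$. Its leading coefficient is at most $w^{-m}$ in modulus and its zeros lie in $[0,q_+]$. Take $d_{mk}$ to be its $k$th derivative at $q=0$. This vanishes for $k>m$, and otherwise $|d_{mk}|\le D_mq_+^{m-k}/(m-k)!$. This gives (b).

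*Case NB.* Here $\nu_k\asymp(k+1)^{r-1}$. Fix $q_+<\varrho_1<1<\varrho_2<1/q_+$. We have $\max|\Phi|<R$ on $|q|=\varrho_1$ and $\min|\Phi|>R$ on $|q|=\varrho_2$. Choose $c_1$ small and $C_1$ large.

For (a), the first identity in (5) gives $|L_m(f_k)|=\frac12\nu_k|\oint q^k\Phi^{-m-1}dq|$. We split the sum into three ranges.

- For $k<c_1m$, integrate on $|q|=\varrho_2$. These terms total $O(R^{-m}e^{-cm})$.
- For $k>C_1m$, use $|L_m(f_k)|\le\nu_kq_+^k$. These terms total $O(R^{-2m})$.
- In the remaining range, Parseval's identity on $|q|=1$ and the Cauchy–Schwarz inequality bound the sum by $C_Mm^{r-1}m^{1/2}R^{-m}\le C_M/D_m$.

For (b), let $\nu_kd_{mk}$ be the $k$th Taylor coefficient of $(1-q^2)(\Phi^m+\Phi^{-m})/2$, which is analytic in $|q|<1/q_+$. The case $m=0$ is immediate. Cauchy's estimate on $|q|=\varrho_1$ bounds the coefficient by $CR^me^{-cm}$ for $k<c_1m$. On $|q|=\varrho_2$ it gives $CR^me^{-ck}$ for $k>C_1m$. Both bounds suffice.

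For the remaining $k$, write $\Phi=Re^{i\vartheta(t)}$ at $q=e^{it}$. Changing variables in the definition of $\Phi$ gives
$$\vartheta'(t)=\frac{\text{const}}{|e^{it}-q_-|\,|e^{it}-q_+|},\qquad\text{so}\qquad|\vartheta''(t)|\asymp|\sin t|.$$
Van der Corput's lemma states that $|\int e^{i\psi}g|\le C(\inf|\psi''|)^{-1/2}(\sup|g|+\int|g'|)$ on an interval (Stein 1993, Chap. VIII). Apply it with $\psi=m\vartheta-kt$ and $g=1-e^{2it}$ on the dyadic intervals where $|\sin t|\asymp2^{-j}$. Each contributes $O(2^{-j/2}m^{-1/2})$. The term $\Phi^{-m}$ contributes $O(R^{-m})$. Thus $\nu_k|d_{mk}|\le CR^mm^{-1/2}$, which proves (b). □

Put $\lambda_0=b_0/(2B)$ and $\Omega=I\cup\{|\Phi|\le(1+\kappa)\rho\}$. Let $\mathcal K=\{|\mu|\le C\}$, intersected in case NB with $\{\operatorname{Re}\mu\ge-\ell/2\}$. For small $\kappa>0$ and large $C$,
$$\mu^\lambda\in\mathcal K\quad\text{for all }\mu\in\Omega,\ \lambda\in[\lambda_0,1+\kappa],\tag{6}$$
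using the principal branch and either side of its cut.

Only case NB needs an argument. When $\operatorname{Re}\mu>-\ell$ and $\operatorname{Im}\mu>0$, both factors of
$$Q=\{(e^{-b}+\ell)^2-(\mu+\ell)^2\}\{(e^b+\ell)^2-(\mu+\ell)^2\}$$
lie in the lower half-plane. Hence $\operatorname{Im}Q^{-1/2}>0$, so $|\Phi|$ increases with $|\operatorname{Im}\mu|$. Since $\Phi$ decreases on $(-\ell,e^{-b})$, the bounded set $\{|\Phi|\le\rho\}$ lies in $\operatorname{Re}\mu\ge0$. So $\operatorname{Re}\mu^\lambda\ge0$ when $\kappa=0$, and (6) follows by continuity and compactness.

The second lemma measures the effect of a change of slope.

**Lemma 2** *Let $H$ be analytic near $\mathcal K$ and real on the real axis, with $|H'|+|H''|\le M$ on $\mathcal K$. Put $\Delta(\mu)=H(\mu^\lambda)-H(\mu)$.*

(a) *For $1\le\lambda\le1+\kappa$, we have $\Delta=\chi\sum_{j\ge0}c_j\cos j\varphi$ on $I$, with*
$$|c_j|\le CM(\lambda-1)(j+1)^{-2}\rho^{-j}.$$

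(b) *Suppose $H'(0)\le-c'<0$. There are $c>0$ and $m_0$, depending on $c'$ and $M$, such that for $m\ge m_0$ and $\lambda_0\le\lambda\le1+1/m$,*
$$\operatorname{sgn}(1-\lambda)\,L_m(\Delta)\ge c\,|1-\lambda|\,m^{-2}\rho^{-m}.$$

*Proof* The function $\Delta$ is analytic in $\Omega$ off the cut $[-t_0,0]$, where $\Phi(-t_0)=(1+\kappa)\rho$. There it satisfies $|\Delta|\le M|\mu^\lambda-\mu|\le CM|\lambda-1|$. Let $g=\Phi'/(\chi\Phi)$ for (a), and $g=W$ for (b). Moving the contour to $\partial\Omega$ and the two sides of the cut gives
$$\frac1{2\pi i}\oint\Delta\,g\,\Phi^{-j}d\mu=\frac1\pi\int_0^{t_0}\operatorname{Im}H(t^\lambda e^{i\pi\lambda})\,g(-t)\,\Phi(-t)^{-j}dt+O\Big(\frac{M|\lambda-1|}{(1+\kappa)^j\rho^j}\Big).\tag{7}$$
Because $H$ is real on the real axis,
$$\operatorname{Im}H(t^\lambda e^{i\pi\lambda})=t^\lambda\sin(\pi\lambda)\{H'(0)+O(Mt^\lambda)\}.$$
Also $\rho e^{ct}\le\Phi(-t)\le\rho e^{Ct}$ on $[0,t_0]$. Therefore
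$$\int_0^{t_0}t^\lambda\Phi(-t)^{-j}dt\asymp\rho^{-j}(j+1)^{-1-\lambda}.$$
Part (a) now follows from (7) and the second identity in (5).

For (b), $W$ is bounded above and below by positive constants on the cut. The first identity in (5), with $j=m+1$, gives
$$L_m(\Delta)=\sin(\pi\lambda)\,\rho^{-m}m^{-1-\lambda}\{\kappa_m+O(m^{-\lambda_0})\}+O\{|\lambda-1|(1+\kappa)^{-m}\rho^{-m}\},$$
where $\kappa_m\ge c$. In the stated range, $\sin(\pi\lambda)/(1-\lambda)\ge c$ and $m^{-1-\lambda}\ge cm^{-2}$. So the first term dominates for large $m$. □

**Lemma 3** *For large $n$ and $b_0-1/\log n\le b\le B$, we have $\delta_n(b)\le C\delta_n$.*

*Proof* In case NB, $\omega_b$ is smooth in $b$. It is nondecreasing by the maximum principle, since $I_b$ grows with $b$. The claim follows from (4).

In case P put $N=N_{b_0}$, and note that $(\log\rho_b)'=-1/\sinh b$. If $b<b_0$, then $N_b\le N$ and $N(b_0-b)\le1$, which suffices. If $b\ge b_0$, then
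$$D_{N+j}(b)\ge\sqrt n\,\exp\{-CN(b-b_0)+\tfrac12j\log N\}.$$
Hence $N_b\le N+1+CN(b-b_0)/\log N$. Since $\log\rho_b\le\log\rho_{b_0}-c(b-b_0)$, we obtain $N_b\le2N$ and $N_b\log\rho_b\le N\log\rho_{b_0}+C$. □

**Lemma 4** *Under Conditions 1–3, for a sufficiently large constant $K$, Steps 1 and 2 give, uniformly over the model,*
$$\|\boldsymbol\beta-\beta_J\boldsymbol u\|_2=O_p(\zeta_n),\qquad|\beta_J|\ge b_0-O_p(\zeta_n),\qquad\max_j|\hat v_j-\beta_j/\beta_{j_0}|=O_p\big(\sqrt{\log p/n}\big).$$

*Proof* Put $\theta=\boldsymbol\beta^T\boldsymbol x$. Let $w(\boldsymbol x)$ be $1-x_j^2$ or $(1-x_j^2)(1-x_l^2)$ with $j\ne l$, and define
$$g_k=E\{w(\boldsymbol x)\,\partial_\theta\Pr(z=k\mid\theta)\}.$$
We have $0\le w\le1$, $Ew\ge4/9$ and $\Pr(|\theta|>2B)\le1/12$. The derivative for $k=0$ is negative and continuous, so $g_0\le-c$.

The score for $\theta$ is at most $|z-E(z\mid\theta)|$ in modulus, and $Ez^2\le C$ because $\theta$ is sub-Gaussian. Thus $\sum_k|g_k|\le C$ and $\sum_{k>K}|g_k|\le C/K$. By Condition 1,
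$$\sum_{y\le K}\Big|\sum_kg_kT(y\mid k)\Big|\ge(1-\varepsilon)\sum_{k\le K}|g_k|-\varepsilon\sum_k|g_k|\ge(1-2\varepsilon)c-C/K.$$
Fix $K$ so that the right side is positive. Integration by parts now gives
$$E\boldsymbol Yx_j=\beta_j\boldsymbol G_j,\qquad E\boldsymbol Yx_j(1-x_l^2)=\beta_j\boldsymbol G_{jl},\qquad\boldsymbol G_{jl}=\boldsymbol G_{lj},$$
where all the vectors $\boldsymbol G$ have norms in $[c,C]$.

By Hoeffding's inequality and $\log p=o(n)$, with probability tending to one we have $|\beta_{j_0}|\ge c$ and $\min_j\|\boldsymbol\xi_j'\|_2\ge c$. Put $\boldsymbol v=\boldsymbol\beta/\beta_{j_0}$. Then $|\hat v_j-v_j|\le Ce_j$, where $e_j=\|\boldsymbol\xi_j-v_j\boldsymbol\xi_j'\|_2$ and $e_{j_0}=0$. Given a first step with $|\beta_{j_0}|\ge c$, each $e_j$ is the norm of an average of centred bounded vectors. Hence $E\exp(cne_j^2)\le2$, and a union bound proves the last assertion.

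By Jensen's inequality, the sum of the $\min(2s,p)$ largest $e_j^2$ has expectation at most $C\zeta_n^2$. The error $\|\tilde{\boldsymbol v}-\boldsymbol v\|_2$ is at most twice the norm of $\hat{\boldsymbol v}-\boldsymbol v$ on the union of the supports of $\tilde{\boldsymbol v}$ and $\boldsymbol v$. It is therefore $O_p(\zeta_n)$. The first two assertions follow because $|\tilde v_J|=\|\tilde{\boldsymbol v}\|_\infty\ge1$ and $\|\boldsymbol v\|_2\le C$. □

### Appendix B. Proofs of the main results

**Proof of Theorem 1** Take $b=b_0$, $N=N_{b_0}$ and $\lambda=1+c_0\delta_n$, with $c_0$ a small constant. There is a geometric probability mass function $h$ such that $|f_y'|+|f_y''|\le Ch(y)$ on $\mathcal K$. In case P this follows from the factor $1/y!$, and in case NB from $\max_{\mathcal K}|q|<1$. Lemma 2(a) gives, on $I$,
$$f_y(\mu^\lambda)-f_y(\mu)=\chi\sum_{j\ge0}c_{jy}\cos j\varphi,\qquad|c_{jy}|\le Cc_0\delta_nh(y)(j+1)^{-2}\rho^{-j}.\tag{8}$$
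The left sides sum to zero over $y$, so $\sum_yc_{jy}=0$ for every $j$. Define
$$T_0(y\mid k)=(1-\tfrac\varepsilon2)1\{y=k\}+\tfrac\varepsilon2h(y),\qquad
T_1(y\mid k)=T_0(y\mid k)+(1-\tfrac\varepsilon2)\sum_{j<N}c_{jy}d_{jk}.$$

We first check that $T_1$ is admissible. The sequence $(j+1)^{-2}\rho^{-j}D_j$ eventually grows at least geometrically, and $D_{N-1}<\sqrt n$. By Lemma 1(b), (8) and (1),
$$|T_1(y\mid k)-T_0(y\mid k)|\le Cc_0\delta_nh(y)N^{-2}\rho^{-N}\sqrt n=Cc_0h(y).$$
For small $c_0$ this is at most $\varepsilon h(y)/2$. Also $\sum_yT_1(y\mid k)=1$. Hence both $T_0$ and $T_1$ are kernels satisfying Condition 1.

Set $\alpha=A$ and $S=\{1\}$. Compare $(\beta_1,T)=(\lambda b_0,T_0)$ with $(b_0,T_1)$. Both satisfy Condition 2 for large $n$. Given $\boldsymbol x$, put $\mu=e^{b_0x_1}\in I$. Under the first hypothesis the response probabilities are
$$(1-\tfrac\varepsilon2)f_y(\mu^\lambda)+\tfrac\varepsilon2h(y)\ge\tfrac\varepsilon2h(y).$$
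By Lemma 1(b) and (8), those under the second differ from them by at most
$$\Big|\chi\sum_{j\ge N}c_{jy}\cos j\varphi\Big|\le Cc_0\delta_nh(y)N^{-2}\rho^{-N}=Cc_0h(y)/\sqrt n .$$
The conditional chi-square divergence is therefore at most $Cc_0^2/(\varepsilon n)$ for every $\boldsymbol x$. The Kullback–Leibler divergence between the two samples is at most $Cc_0^2/\varepsilon$.

For small $c_0$, Pinsker's inequality bounds their total variation distance by $1/3$. Every test then errs with probability at least $1/3$ under one of the hypotheses. The two slopes differ by $c_0b_0\delta_n$, which proves the theorem. □

**Proof of Theorem 2** Part 2 follows from the last assertion of Lemma 4 and $|\beta_{j_0}|\le B$.

For Part 1, condition on the first two parts of the sample. With probability at least $1-\eta/3$, they satisfy $\|\boldsymbol\beta-\beta_J\boldsymbol u\|_2\le C\zeta_n$ and $b^*:=|\beta_J|\ge b_0-C\zeta_n$.

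*Reduction to one covariate.* The true mean is $aUe^{\beta_Jx_J}$, where
$$\log U=\alpha-A+\beta_J\sum_{j\ne J}u_jx_j+(\boldsymbol\beta-\beta_J\boldsymbol u)^T\boldsymbol x .$$
The last term does not involve $x_J$. Let $\mathcal G$ be the event that its modulus is at most $1/\log n$. Hoeffding's inequality and Condition 3 give $\Pr(\mathcal G^c)\le1/n$ for large $n$. Symmetry and Chebyshev's inequality give $\Pr(\mathcal E_\sigma)\ge1/3$ for both signs.

The variable $x_J$ is independent of $U$, $\mathcal G$ and $\mathcal E_\sigma$ jointly. On $\mathcal E_\sigma\cap\mathcal G$ we have $|\log U|\le2A+2B+3$. If $\sigma=\operatorname{sgn}\beta_J$, we also have $U\le e^{1/\log n}$ there.

*The sign.* The sets $\mathcal C_\pm$ are uniformly Lipschitz. They are compact in $L^2$, being continuous images of compact sets of $b$, $(\tau_k)$ and the law of $U$.

They are also disjoint. Indeed, each curve (3) is real analytic on the whole line, and so is determined by its values on $[-1,1]$. As $t\to-\infty$, it tends to $\tau_0\ge1-\varepsilon$ if $b>0$, and has upper limit at most $\varepsilon$ if $b<0$. The two sets are therefore a fixed positive distance apart.

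The curve $\Pr(y=0\mid x_J=t,\mathcal E_1)$ is within $O(1/n)$ of a member of the correct set. Its binned estimate is uniformly consistent in $L^2$. Hence Step 3 returns $\sigma=\operatorname{sgn}\beta_J$ with probability tending to one. Condition on this as well.

*The scale.* Define
$$H(\mu)=\sum_kT(0\mid k)\,E\{f_k(U\mu)\mid\mathcal E_\sigma\cap\mathcal G\}.$$
This function is analytic near $\mathcal K$, with bounded first and second derivatives. Moreover,
$$H'(0)=-a\,E(U\mid\mathcal E_\sigma\cap\mathcal G)\{T(0\mid0)-T(0\mid1)\}\le-c(1-2\varepsilon).$$

In both families the probability generating function at $t$ depends only on $\mu(1-t)$. This gives the thinning identity
$$f_j(U\mu)=\sum_{k\ge j}\binom kjU^j(1-U)^{k-j}f_k(\mu).$$
For large $n$ the double series over $j$ and $k$ converges absolutely when $\mu\in I_b$ and $U\le e^{1/\log n}$. Consequently $H=\sum_kt_kf_k$ on $I_b$, with
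$$|t_k|\le\sup(U+|1-U|)^k\le e^{2k/\log n}.$$
Since $N_b\le C\log n$, Lemma 1(a) yields
$$|L_{N_b,b}(H)|\le C/D_{N_b}(b)\le Cn^{-1/2}.\tag{9}$$

Put $\lambda=b^*/b$. The substitution $\mu=e^{b\sigma x_J}$ gives
$$E\hat V(b)=\tfrac12\Pr(\mathcal E_\sigma\cap\mathcal G)\,L_{N_b,b}\{H(\mu^\lambda)\}+O(1/n).$$
The summands of $\hat V(b)$ are bounded, so $\operatorname{Var}\hat V(b)\le C/n$.

Fix a large $M$ and consider grid points $b\ge b^*-(M+1)\delta_n$. For large $n$ they satisfy $\lambda_0\le\lambda\le1+1/N_b$ and $b\ge b_0-1/\log n$. Lemma 2(b), Lemma 3 and (9) give
$$\operatorname{sgn}(b-b^*)\,E\hat V(b)\ge n^{-1/2}\big(c\,|b-b^*|/\delta_n-C\big),$$
with constants independent of $M$.

If also $|b-b^*|\ge M\delta_n$, Chebyshev's inequality shows that $\hat V(b)$ fails to have the sign of $b-b^*$ with probability at most $C\delta_n^2/|b-b^*|^2$. These probabilities sum to at most $C/M$, which is below $\eta/3$ for large $M$.

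Outside these failures, $\hat V$ is positive at every grid point from $b^*+M\delta_n$ upwards. It is negative at a grid point in $[b^*-(M+1)\delta_n,\,b^*-M\delta_n]$. Thus $|\hat b-b^*|\le(M+1)\delta_n$, and
$$\|\hat{\boldsymbol\beta}-\boldsymbol\beta\|_2\le|\hat b-b^*|\,\|\boldsymbol u\|_2+\|\beta_J\boldsymbol u-\boldsymbol\beta\|_2\le C(\delta_n+\zeta_n).\qquad\square$$

**Proof of Corollary 1** By the two theorems, it remains to show $\mathcal R_n\ge c\zeta_n$. We may assume that $n\zeta_n^2$ exceeds a large constant, since otherwise $\zeta_n\le\delta_n$ for large $n$.

The sparse Varshamov–Gilbert bound (see Raskutti et al. 2011) provides at least $\exp(cn\zeta_n^2)$ vectors $\boldsymbol v$ in the unit ball of $\mathbb R^{p-1}$ that are $(s-1)$-sparse and pairwise at least $c$ apart. Take error-free responses, $\alpha=0$ and $\boldsymbol\beta=(b_0,c_0\zeta_n\boldsymbol v)$.

Because $\boldsymbol x$ is sub-Gaussian, the Kullback–Leibler divergence per observation is at most $C\|\boldsymbol\beta-\boldsymbol\beta'\|_2^2$. The pairwise divergences between the samples are thus at most $Cc_0^2n\zeta_n^2$. Fano's inequality with small $c_0$ completes the proof. □
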